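# A Short Proof of the Optimal Linear-Cost Contract for Trading Private Data Using a Biased Laplace Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A buyer who wants an accurate sum of private data must compensate the owners for their loss of privacy. Khalili, Zhang, and Liu gave a closed form for the cheapest such contract when privacy costs are linear and known and the sum is released by a biased Laplace algorithm. We give a short proof of their theorem. After a suitable price is chosen, global optimality follows from two facts: a weighted average of two numbers is at least their minimum, and the Cauchy–Schwarz inequality holds in the plane. The proof uses no exchange argument, differentiation, or optimization theory. It confirms the stated weights and corrects the stated noise parameter, which violates the accuracy requirement in one case. The same argument gives the optimal contract for this algorithm under equal privacy losses and under convex power costs. For power costs, we show by example that the original search procedure can be suboptimal.

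**INDEX TERMS** Contract Design, Differential Privacy, Threshold Prices

## I. INTRODUCTION

Statistics computed from personal data are useful to institutions, but releasing them exposes the people who supplied the data. Differential privacy measures this exposure for each person, which makes it possible to pay for it. Since people value privacy differently, the cost of a statistic depends on how the exposure is divided among them.

We work in the model of Khalili, Zhang, and Liu [1]. A buyer asks a trusted broker for the sum of $n$ private numbers, with mean squared error at most $K$. The broker shrinks each number toward the midpoint of its range, adds Laplace noise to the total, and pays the sellers. A contract is optimal if its shrinkage weights and noise level minimize the total privacy cost. Throughout, optimality refers to this family of algorithms.

The central contract design result of [1] is its Theorem 5, which solves this problem in closed form for linear costs. We take it as the main theorem of that paper. It is also the result used there to solve the contract problems for nonlinear queries.

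This paper makes two contributions.

- We prove [1, Theorem 5] by a direct comparison of the proposed contract with every feasible one. The whole argument consists of the proofs of Theorems 2 and 4 below. One change to the statement is unavoidable: when the last positive weight is truncated to one, the noise parameter printed in [1] is infeasible, and we supply the correct value.
- We derive the other two full-information contracts from the same comparison. The equal-loss contract [1, Theorem 4] follows by substitution. For costs $v\epsilon^r$ with $r>1$, one scalar equation replaces the search procedure of [1, Theorem 6], which is not always optimal.

Section II discusses earlier work, and Sections III and IV describe the model and the algorithm. Section V contains the main proof. Section VI treats unknown valuations, and Section VII gives the examples behind the two corrections. Section VIII concludes, and Section IX holds two supplementary proofs.

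## II. RELATED WORK

Ghosh and Roth [2] introduced auctions for differential privacy. Dandekar, Fawaz, and Ioannidis [3] extended them to weighted sums. The estimator used here, with its privacy and accuracy guarantees, already appears in [3, Lemma 2]. The auction in [3] restricts the shrinkage weights to zero or one and ties the noise level to them.

The work closest to ours is [1], together with its preliminary version [4]. It optimizes jointly over fractional weights and the noise level. The optimization problem and the formula for the optimal linear-cost weights are due to these authors. We know of no proof of that formula other than theirs, and we compare the two arguments in Section V-C.

Threshold solutions also arise in estimating a population mean under heterogeneous privacy requirements [5], [6], [7]. In particular, a clipped sum resembling our function $F$ appears in [7, Claim 1]. The estimators in those papers have weights that sum to one, and their error includes sampling variance, so the optimization problem is different.

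Our ingredients are classical. The first inequality in our proof is the usual dual bound for the continuous knapsack problem [8]. Bounding a ratio by comparing its numerator with a multiple of its denominator is standard in fractional programming [9]. Our contribution is to choose the knapsack price so that the resulting bound involves a tangent line to the accuracy constraint.

## III. PRELIMINARIES

Seller $i\in\{1,\dots,n\}$ holds $d_i\in[0,1]$. The database is $D=(d_1,\dots,d_n)$, and the buyer's query is $Q(D)=\sum_i d_i$.

*Definition 1 (Differential Privacy [10], [2]):* An algorithm $A$ is $\epsilon_i$-differentially private for seller $i$ if
$$\Pr\{A(D)\in S\}\le e^{\epsilon_i}\Pr\{A(D')\in S\}$$
for every measurable $S$ and all $D,D'$ that differ only in entry $i$.

*Definition 2 (Accuracy):* An algorithm $A$ is $K$-accurate if $E[(A(D)-Q(D))^2]\le K$ for every $D$.

We assume $K>0$ throughout. We write $N(b)$ for Laplace noise with density $e^{-|t|/b}/(2b)$, which has mean zero and variance $2b^2$.

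## IV. THE BIASED ALGORITHM

For weights $a\in[0,1]^n$ and $b>0$, let
$$A_{a,b}(D)=\sum_{i=1}^n\Big(a_id_i+\frac{1-a_i}{2}\Big)+N(b),\qquad x=\sum_{i=1}^n(1-a_i).$$
Thus $x$ is the total weight withheld. We write $x^*$ for the same quantity when the weights are $a^*$.

**Theorem 1 ([3, Lemma 2], [1, Theorem 3]):** The worst-case mean squared error of $A_{a,b}$ is $x^2/4+2b^2$, and $A_{a,b}$ is $(a_i/b)$-differentially private for seller $i$.

*Proof.* The error equals $\sum_i(1-a_i)(\frac12-d_i)+N(b)$. The sum has absolute value at most $x/2$, with equality at $D=0$, which gives the first claim. Changing $d_i$ shifts the output density by at most $a_i$. The logarithm of that density is $(1/b)$-Lipschitz, which gives the second claim. ■

## V. PROBLEM FORMULATION

Seller $i$ has a privacy valuation $v_i\ge0$ and incurs cost $c(v_i,\epsilon_i)$ from privacy loss $\epsilon_i$. When the valuations are known, the least acceptable payment is exactly this cost. By Theorem 1, the cheapest contract solves
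$$\min_{a\in[0,1]^n,\ b>0}\ \sum_{i=1}^n c\Big(v_i,\frac{a_i}{b}\Big)\qquad\text{s.t.}\qquad x^2+8b^2=4K. \tag{1}$$
This is problem (10) of [1].

Suppose the valuations are not all zero. For a price $\lambda>0$, define the positive continuous functions
$$F(\lambda)=\sum_{i=1}^n\min\{v_i,\lambda\},\qquad g(\lambda)=\frac{4K\lambda}{F(\lambda)}.$$
The next theorem says that it is optimal to use all the data valued below the price and none of the data valued above it, provided the withheld weight is $g(\lambda)$.

**Theorem 2 (Price Condition):** Let $c(v,\epsilon)=v\epsilon$. Suppose $a^*\in[0,1]^n$ has $\sum_iv_ia_i^*>0$, and some $\lambda>0$ satisfies
$$a_i^*=1\ \text{ if } v_i<\lambda,\qquad a_i^*=0\ \text{ if } v_i>\lambda,\qquad x^*=g(\lambda). \tag{2}$$
Then $(x^*)^2<4K$, and $(a^*,b^*)$ solves (1), where
$$b^*=\sqrt{\big(4K-(x^*)^2\big)/8}. \tag{3}$$

*Proof.* Put $\mu=F(\lambda)/(4K)>0$, so that $\lambda=\mu x^*$. For any $a\in[0,1]^n$ we have
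$$a_iv_i+(1-a_i)\lambda\ \ge\ \min\{v_i,\lambda\},$$
with equality for $a=a^*$ by (2). Summing over $i$ gives
$$\sum_i v_ia_i\ \ge\ F(\lambda)-\lambda x\ =\ \mu\,(4K-xx^*). \tag{4}$$
At $a=a^*$ this is an equality whose left side is positive. Hence $(x^*)^2<4K$, the pair $(a^*,b^*)$ is feasible, and its cost is $8\mu b^*$.

For any feasible $(a,b)$, the vectors $(x,\sqrt8\,b)$ and $(x^*,\sqrt8\,b^*)$ both have squared length $4K$. The Cauchy–Schwarz inequality gives
$$4K-xx^*\ \ge\ 8bb^*. \tag{5}$$
By (4) and (5), the cost $\sum_iv_ia_i/b$ is at least $8\mu b^*$. ■

We apply this to the two design principles of [1]. Principle 1 asks for the smallest privacy loss common to all sellers. Principle 2 asks for the smallest total cost, which is problem (1).

### A. OPTIMAL CONTRACT UNDER PRINCIPLE 1

**Theorem 3 ([1, Theorem 4]):** Let $K<n^2/4$. Among feasible points of (1) with equal weights, the common privacy loss is minimized by
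$$\hat a=1-\frac{4K}{n^2},\qquad \hat b=\sqrt{\frac K2-\frac{2K^2}{n^2}},\qquad \hat\epsilon=\frac{\hat a}{\hat b}=\frac1n\sqrt{\frac{2n^2}{K}-8}.$$

*Proof.* Apply Theorem 2 with $v_i=\lambda=1$ and $a_i^*=\hat a$ for all $i$. Condition (2) holds because $x^*=4K/n=g(1)$. So this point minimizes $\sum_i\epsilon_i$, even when unequal weights are allowed. ■

### B. OPTIMAL CONTRACT UNDER PRINCIPLE 2

Order the sellers so that $v_1\le\dots\le v_n$, and let $z$ be the number of zero valuations. For positive valuations, the hypothesis of the following theorem is exactly the hypothesis $K<(n/2)^2$ of [1].

**Theorem 4 (Main Theorem; [1, Theorem 5] with $b^*$ corrected):** Let $c(v,\epsilon)=v\epsilon$ and $4K<(n-z)^2$. For $z<i\le n$, put
$$s_i=n-i+1-\frac{4Kv_i}{(n-i+1)v_i+\sum_{j<i}v_j}.$$
Let $m+1$ be the first index with $s_{m+1}\le0$, and let $m=n$ if there is none. Then (1) is solved by
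$$a_i^*=1\ \ (i<m),\qquad a_m^*=\min\{s_m,1\},\qquad a_i^*=0\ \ (i>m),$$
together with $b^*$ from (3), where $x^*=n-m+1-a_m^*$.

*Proof.* Note that $s_i=n-i+1-g(v_i)$. Since $s_{z+1}=(n-z)-4K/(n-z)>0$, we have $m>z$ and $s_m>0$, so $v_ma_m^*>0$. By Theorem 2, it remains to find a price satisfying (2).

If $s_m\le1$, then $x^*=g(v_m)$, and we take $\lambda=v_m$.

If $s_m>1$, then $x^*=n-m$, and $m<n$ because $s_n<1$. The inequalities $s_m>1$ and $s_{m+1}\le0$ read $g(v_m)<x^*\le g(v_{m+1})$. By continuity, we can take $\lambda\in[v_m,v_{m+1}]$ with $g(\lambda)=x^*$.

In both cases, the first two conditions in (2) hold because the valuations are sorted. ■

The optimal contract assigns seller $i$ the privacy loss $\epsilon_i^*=a_i^*/b^*$ and the payment $v_i\epsilon_i^*$. Equality in (5) forces $(x,b)=(x^*,b^*)$, and equality in (4) forces $a_i=a_i^*$ whenever $v_i\ne\lambda$. The solution is therefore unique up to moving weight among sellers with the same valuation.

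The price condition also handles power costs.

**Theorem 5:** Let $c(v,\epsilon)=v\epsilon^r$ with $r>1$, and let $4K<(n-z)^2$. For $\lambda>0$, put
$$a_i(\lambda)=\begin{cases}1,&v_i\le\lambda,\\ (\lambda/v_i)^{1/(r-1)},&v_i>\lambda.\end{cases}$$
Then the equation
$$\sum_{i=1}^n\big(1-a_i(\lambda)\big)=g(\lambda) \tag{6}$$
has a unique positive root. At that root, $a^*=a(\lambda)$ and $b^*$ from (3) solve (1).

The proof is in Section IX.

The remaining values of $K$ are degenerate for every cost $v\epsilon^r$ with $r\ge1$.

- If $4K>(n-z)^2$, weight one for the first $z$ sellers and weight zero for the others is feasible and costs nothing.
- If $4K=(n-z)^2$, give the others weight $\delta\in(0,1)$ instead. Then $8b^2=4K\delta(2-\delta)$, so the cost tends to zero with $\delta$. Zero cost would force $x\ge n-z$ and hence $b=0$, so no minimizer exists.

### C. COMPARISON WITH THE ORIGINAL STATEMENT AND PROOF

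The weights in Theorem 4 are those of [1]. That paper examines $s_{i+1}$ only for $i$ at least a rounding of $n-2\sqrt K$. This does not change the first nonpositive term, because $n-m\le x^*<2\sqrt K$.

The noise parameter printed in [1, Eq. (11)] is (3) with $g(v_m)$ in place of $x^*$. The two agree when $s_m\le1$. When $s_m>1$ we have $g(v_m)<x^*$, so the printed value is too large and the resulting algorithm is not $K$-accurate.

The proof in [1] uses an exchange argument to leave one fractional weight. It then eliminates $b$, solves the first-order condition for a quotient containing a square root, and moves the fractional index according to three cases. To be complete, that route also needs three facts which are not argued there:

1. A minimizer exists, although the feasible set is not closed.
2. The stationary point of each one-variable problem is a minimum.
3. The moves between indices end at a global optimum.

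Our proof needs none of these steps. Inequalities (4) and (5) apply to all feasible points at once, and their equality cases give feasibility of the candidate and uniqueness.

## VI. CONTRACT DESIGN UNDER INFORMATION ASYMMETRY

For completeness, we recover the payments that implement Principle 2 when valuations are private. The argument is the classical one of Groves [11] and Myerson [12], and we claim no novelty for it.

Let $c(v,\epsilon)=v\,l(\epsilon)$ with $l\ge0$, and let valuations lie in $T=(0,\bar v]$ or $T=[0,\bar v]$. Assume that (1) has a minimizer for every $\boldsymbol v\in T^n$. Fix one for each $\boldsymbol v$, with privacy losses $h_i(\boldsymbol v)$ and total cost $W(\boldsymbol v)$. Theorems 4 and 5 provide these minimizers when $T=(0,\bar v]$, $K<n^2/4$, and $l(\epsilon)=\epsilon^r$ with $r\ge1$.

The broker applies $h$ to the reported valuations. A payment rule is incentive compatible (IC) if truthful reporting is a best response at every profile. It is individually rational (IR) if a truthful seller's payment always covers that seller's cost.

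**Theorem 6 (cf. [1, Theorem 8]):** Under these assumptions, the pointwise smallest IC and IR payment rule is
$$\begin{aligned}\tau_i(\boldsymbol v)&=v_i\,l(h_i(\boldsymbol v))+\int_{v_i}^{\bar v}l(h_i(s,v_{-i}))\,ds\\ &=v_i\,l(h_i(\boldsymbol v))+W(\bar v,v_{-i})-W(\boldsymbol v).\end{aligned}$$

The proof is in Section IX.

## VII. NUMERICAL EXAMPLES

### A. LINEAR COSTS

Let $n=2$, $\boldsymbol v=(1,3)$, and $K=3/8$. Then $s_1=5/4$ and $s_2=-1/8$, so $m=1$. Theorem 4 gives $a^*=(1,0)$ and $b^*=1/4$, with price $\lambda=2$ and total cost $4$.

The formula printed in [1] gives the same weights but $b^2=15/128$. The worst-case mean squared error is then
$$\frac14+\frac{15}{64}=\frac{31}{64}>K.$$

### B. QUADRATIC COSTS

Let $n=2$, $r=2$, $\boldsymbol v=(1,4)$, and $K=3/16$. The root of (6) is $\lambda=2$. Theorem 5 gives $a^*=(1,1/2)$ and $b^*=1/4$, with total cost $32$.

Algorithm 1 of [1] starts from $a=(1,1)$, which costs $160/3$. Its outer loop can reach only $i=2$. There, $j=0$ proposes the inadmissible weight $13/10$. The choices $j=1$ and $j=2$, if reached, give $(1,1/4)$ and $(1,1)$, each of cost $160/3$. The algorithm therefore returns cost $160/3>32$, so [1, Theorem 6] does not hold as stated.

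The discrepancy comes from subproblem (42) of [1]. Its objective omits the sellers of weight one, whose costs still depend on $b$.

## VIII. CONCLUSION

For the biased Laplace algorithm with known linear costs, one price and two elementary inequalities prove the optimality of the weights found by Khalili, Zhang, and Liu and determine the correct noise level. The same price condition gives the equal-loss contract and reduces convex power costs to a single monotone equation.

## IX. APPENDIX

*Proof of Theorem 5.* The left side of (6) is continuous. On $(0,v_n]$ it decreases strictly from the limit $n-z$ to $0$, and it vanishes afterwards. The right side,
$$g(\lambda)=\frac{4K}{\sum_i\min\{v_i/\lambda,1\}},$$
is positive, continuous, and nondecreasing. For small $\lambda$ it equals $4K/(n-z)<n-z$. So (6) has exactly one positive root $\lambda$.

Put $w_i=\min\{v_i,\lambda\}=v_i(a_i^*)^{r-1}$. Replacing $\boldsymbol v$ by $\boldsymbol w$ changes neither $F(\lambda)$ nor $g(\lambda)$. No $w_i$ exceeds $\lambda$, and $w_i<\lambda$ implies $a_i^*=1$. Also $w_na_n^*>0$. Hence Theorem 2 applies with valuations $\boldsymbol w$. It shows that $(a^*,b^*)$ is feasible and that $\sum_iw_i\epsilon_i\ge\sum_iw_i\epsilon_i^*$ for every feasible $(a,b)$, where $\epsilon_i=a_i/b$ and $\epsilon_i^*=a_i^*/b^*$.

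The convex function $t^r$ lies above its tangent lines, so
$$\sum_iv_i\big(\epsilon_i^r-(\epsilon_i^*)^r\big)\ \ge\ r\sum_iv_i(\epsilon_i^*)^{r-1}(\epsilon_i-\epsilon_i^*)\ =\ \frac{r}{(b^*)^{r-1}}\sum_iw_i(\epsilon_i-\epsilon_i^*)\ \ge\ 0.$$
This proves optimality. ■

*Proof of Theorem 6.* Fix $i$ and $v_{-i}$, and suppress them from the notation. Let $q(s)=l(h_i(s,v_{-i}))$. For a payment rule $\tau$, let $u(s)=\tau(s)-sq(s)$ be the utility of a truthful seller with valuation $s$. Then IC is equivalent to
$$u(s)\ \ge\ u(t)+(t-s)q(t)\qquad\text{for all }s,t\in T. \tag{7}$$
The minimizer chosen at $t$ is also feasible at $s$, so $W(s)\le W(t)+(s-t)q(t)$. Thus $u=-W$ satisfies (7).

Any solution of (7) satisfies, for $s<t$,
$$(t-s)q(t)\ \le\ u(s)-u(t)\ \le\ (t-s)q(s).$$
Since a solution exists, $q$ is nonincreasing and hence Riemann integrable on $[s,\bar v]$. Summing these bounds over finer and finer partitions gives $u(s)-u(\bar v)=\int_s^{\bar v}q(t)\,dt$ for every solution, including $-W$. The IC rules are therefore exactly those with
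$$u(s)=C+\int_s^{\bar v}q(t)\,dt=C+W(\bar v)-W(s),$$
where $C$ does not depend on $s$. Since $q\ge0$, IR holds if and only if $C\ge0$. The smallest payment has $C=0$. ■
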